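# How Many Functional Cuts Does Robust Pricing with Convex Demand Need? The Exponents 1/2, 4/5, 5/6 and 1

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu, Li and Mehrotra price a product against the worst decreasing convex demand function that fits the data within a least-squares tolerance. They show that their cutting surface algorithm reaches accuracy $\delta$ with $O(\delta^{-2})$ functional cuts, and general results on cutting-set methods give $O(\delta^{-1})$. Assuming that the optimal profit is positive, we determine the exact worst-case order. On every fixed instance the algorithm needs only $O(\delta^{-4/5})$ cuts, and an instance with five observed prices attains this order. Over suitably bounded instances, the exponent is $5/6$ when the observed prices and their multiplicities are fixed, and $1$ when they may vary. For fixed data it is at most $1/2$ at all but finitely many purchase prices, and this is also sharp. The lower bounds hold for every method that certifies optimality with finitely many demand functions from the uncertainty set, however they are chosen.

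**Key Words:** Functionally robust optimization, Cutting surface algorithm, Iteration complexity, Convex regression

## 1 Introduction

A retailer who buys $x$ units at price $p$ and offers them at price $s$ earns
$$s\min\{x,d(s)\}-px,$$
where $d$ is the demand function. Hu, Li and Mehrotra (preprint, and 2019), henceforth HLM, maximize the worst case of this profit over all demand functions that have a given shape and fit the data well enough. For convex demand the problem is nonconvex. HLM solve it by collecting worst-case demand functions, called functional cuts, until these prove that the current price is within $\delta$ of optimal.

We ask how many cuts such a proof needs. The answer is governed by how closely the worst-case demand curve can follow an iso-profit hyperbola. At an optimal price, least-squares fitting permits contact of order five and no more, whatever the number of observations.

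### 1.1 Model Formulation

Demands $y_{i1},\dots,y_{im_i}$ are observed at prices $0\le t_1<\dots<t_n$. We call $(t_i,m_i)_{i\le n}$ the *design*. Let $\mathfrak D$ be the set of nonnegative, nonincreasing, continuous convex functions on $\mathbb R_+$ whose root mean square error on the data is at most $\epsilon$. The selling price lies in $\mathfrak S=[\underline s,\overline s]\subseteq[t_2,t_{n-1}]$, and $0\le p<\underline s$.

The optimal order equals the worst-case demand (HLM, Theorem 2.3; we use the numbering of the preprint). The model therefore becomes
$$r^*:=\max_{s\in\mathfrak S}\pi(s),\qquad \pi(s):=(s-p)\phi(s),\qquad \phi(s):=\min_{d\in\mathfrak D}d(s).\tag{FRP}$$
An *instance* consists of the data, $\epsilon$, $p$ and $\mathfrak S$. **We assume throughout that $\mathfrak D\neq\emptyset$ and $r^*>0$.** We write $\Delta(s):=r^*-\pi(s)$.

Let $w_i=m_i/\sum_jm_j$ and $\langle u,v\rangle=\sum_iw_iu_iv_i$. Let $\bar y_i$ be the mean demand at $t_i$, and let $c^2$ be $\epsilon^2$ minus the mean of the numbers $(y_{ij}-\bar y_i)^2$. The vectors $(d(t_i))_i$ with $d\in\mathfrak D$ form the compact convex set
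$$U=\{u\in\mathcal C:\|u-\bar y\|\le c\},$$
where $\mathcal C$ is the cone of nonnegative, nonincreasing convex sequences on the $t_i$.

For $s\in[t_k,t_{k+1}]$ with $2\le k\le n-2$, let $\ell_-(u,\cdot)$ be the line through $(t_{k-1},u_{k-1})$ and $(t_k,u_k)$. Let $\ell_+(u,\cdot)$ be the line through $(t_{k+1},u_{k+1})$ and $(t_{k+2},u_{k+2})$. Their slopes are $\sigma_\pm(u)$. Every convex function with values $u$ is at least
$$\psi(u,s):=\max\{\ell_-(u,s),\ell_+(u,s)\}$$
at $s$, and $\phi(s)=\min_{u\in U}\psi(u,s)$ (HLM, Theorem 3.1).

On $\mathfrak S$, the members of $\mathfrak D$ are bounded by $B=\bar y_1+\epsilon/\sqrt{w_1}$ and have Lipschitz constant $L=B/(t_2-t_1)$ (HLM, Proposition 2.2). Hence their profit functions, and $\pi$, have Lipschitz constant $M:=B+L\overline s$. An instance is *$K$-bounded* if $t_n$, all $|y_{ij}|$, $\epsilon$, $B$, $L$ and $1/r^*$ are at most $K$.

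**Algorithm 1 (HLM).** Start with $s_1\in\mathfrak S$ and $\hat r_1=\infty$. For $j=1,2,\dots$:

1. Find $d_j\in\mathfrak D$ with $d_j(s_j)=\phi(s_j)$.
2. Stop if $\hat r_j<\pi(s_j)+\delta$.
3. Otherwise add the cut $d_j$. Let $s_{j+1}$ maximize $(s-p)\min_{i\le j}d_i(s)$ over $\mathfrak S$, with value $\hat r_{j+1}$.

Let $T(\delta)$ be the largest number of cuts that a run of Algorithm 1 can add. Let $N(\delta)$ be the least size of a set $W\subseteq U$ such that
$$\max_{s\in\mathfrak S}\ \min_{u\in W}\ (s-p)\psi(u,s)\le r^*+\delta.\tag{1}$$
Any family of functional cuts whose relaxation has value at most $r^*+\delta$ has at least $N(\delta)$ members. In particular, $N(\delta)\le T(\delta)$. We bound $T$ from above and $N$ from below.

### 1.2 A Motivating Example

Take $p=0$, $\mathfrak S=[3,4]$, a small $h>0$, and the five price-demand pairs
$$(1,25),\ (2-h,11),\ (2+h,13),\ (6-h,7),\ (6+h,1),\qquad 5\epsilon^2=20+36h^2.\tag{2}$$
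The two close pairs hold the demand curve near $(2,12)$ and $(6,4)$. Both points lie on the hyperbola $24/s$, and the chords joining them to $(s,24/s)$ have slopes $-12/s$ and $-4/s$.

As $s$ grows, the first chord fits its pair better and the second fits its pair worse. The two effects cancel to first order in $h$. As we prove in Section 4.2, every price then has robust profit $24-O(h)$, while a single cut shows this only on an interval of length $O(h)$.

These data change with the required accuracy. We will see that no fixed least-squares instance can be this hard at all accuracies.

### 1.3 Literature Review

Algorithm 1 is an exchange method in the tradition of Blankenship and Falk (1976) and Mehrotra and Papp (2014). HLM (proof of Theorem 3.2) obtain the bound $8LB(\overline s-\underline s)(\overline s-p)^2\delta^{-2}$. The packing argument of Mutapcic and Boyd (2009, Section 5.2) gives $O(\delta^{-1})$ for a scalar decision. This is the best earlier bound for Algorithm 1 that we know. Turan et al. (2023) study optimally chosen discretizations of general semi-infinite programs, and give an example in which their size is exponential in the dimension.

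The journal version of HLM describes a two-sided algorithm, which we do not analyze. Our lower bounds cover any variant whose upper bound on $r^*$ comes from a relaxation to finitely many members of $\mathfrak D$.

In black-box Lipschitz optimization, Hansen et al. (1991), Bouttier et al. (2020) and Bachoc et al. (2021) relate the cost of a certificate to the size of the near-optimal sets. Lemma 3.1 adapts the layer counting used in the last two papers. Their results do not say which near-optimal sets can occur in (FRP). Black-box lower bounds also do not transfer, because here the data are known and a cut carries information about all prices.

The cancellation in Section 1.2 is a case of Steiner's classical generation of a conic by two projectively related pencils of lines (see Coxeter 1974).

### 1.4 Contributions and Organization of this Paper

We find the exact worst-case exponent in four settings. In each row the upper bound holds for Algorithm 1, and an example gives the same order for $N(\delta)$.

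| Setting | Constant depends on | Order | Lower bound |
|---|---|---|---|
| Fixed instance, $p$ outside a finite set | the instance | $\delta^{-1/2}$ | Theorem 4.9 |
| Fixed instance | the instance | $\delta^{-4/5}$ | Theorem 4.7 |
| $K$-bounded, fixed design | $K$ and the design | $\delta^{-5/6}$ | Theorem 4.8 |
| $K$-bounded, any design | $K$ | $\delta^{-1}$ | Theorem 4.3 |

Thus no other rule for choosing cuts improves any of these exponents. The upper bound in the last row is the known one. To our knowledge the other seven bounds are new.

Section 2 bounds the order of contact, and Section 3 derives the upper bounds. Section 4 constructs the examples. It also shows that the $\delta^{-4/5}$ bound fails if least squares is replaced by absolute error. Section 5 concludes.

## 2 Model and Solution Properties

We first show that the worst case at a given price is a projection.

**Proposition 2.1** *Let $s\in(t_k,t_{k+1})$ and $z=\phi(s)>0$. The minimizer $u$ of $\psi(\cdot,s)$ over $U$ is unique. It satisfies $\|u-\bar y\|=c$ and is the projection of $\bar y$ onto $P=\{v\in\mathcal C:\psi(v,s)\le z\}$.*

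Proof: Suppose that $v\in P$ and $\|v-\bar y\|<c$. For small $\gamma>0$, the vector $(1-\gamma)v$ lies in $U$ and has value at most $(1-\gamma)z<z$, which is impossible. So the closed convex set $P$ is at distance at least $c$ from $\bar y$. Every minimizer lies in $P$ within distance $c$ of $\bar y$, and is therefore the projection. □

The next theorem compares the profit gap with polynomials whose degree does not depend on $n$. Their sign at the purchase price is essential.

**Theorem 2.2** *For every instance there are a constant $C$ and a family of at most $3n2^n$ real polynomials $Q$, each of degree at most six and with $Q(p)\ge (r^*)^2$, with the following property. For each $s\in\mathfrak S\setminus\{t_1,\dots,t_n\}$ with $\phi(s)>0$, some $Q$ in the family satisfies*
$$-C\Delta(s)\le Q(s)\le C\Delta(s)^2.\tag{3}$$
*For $K$-bounded instances, $C$ depends only on $K$ and the design.*

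Proof: Put $g^1=(1,\dots,1)$ and $g^j=((t_j-t_i)_+)_i$ for $2\le j\le n$. These vectors form a basis, and $\mathcal C$ consists of their nonnegative combinations. If $v=\sum_j\beta_jg^j$, then $\beta_j$ is the increase of slope at $t_j$ for $2\le j\le n-1$. Hence
$$\ell_+(v,s)-\ell_-(v,s)=\beta_k(s-t_k)-\beta_{k+1}(t_{k+1}-s).\tag{4}$$

Let $s\in(t_k,t_{k+1})$, and take $u,z$ from Proposition 2.1. Let $E$ be the span of the $g^j$ that have positive coefficients in $u$, and let $\hat y$ be the projection of $\bar y$ onto $E$. Set
$$c_E^2:=c^2-\|\bar y-\hat y\|^2=\|\hat y-u\|^2 .$$
For real $t$, let $e_\pm(t)\in E$ represent the linear functional $\ell_\pm(\cdot,t)$ on $E$. Then $f_\pm(t):=\ell_\pm(\hat y,t)$ is affine, and $q_\pm(t):=\|e_\pm(t)\|^2$ is a polynomial of degree at most two.

A neighborhood of $u$ in $E$ lies in $\mathcal C$. So $u$ locally minimizes the distance to $\hat y$ over $E$, subject to the two linear constraints $\ell_\pm(\cdot,s)\le z$. The optimality conditions give
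$$\hat y-u=a_-e_-(s)+a_+e_+(s),\qquad a_\pm\ge0,\tag{5}$$
where a slack constraint has multiplier zero. At least one constraint is tight.

*Case 1: both constraints are tight and $g^k,g^{k+1}\in E$.* These two generators span the vectors that are affine in $t_i$ for $i\le k$ and zero for $i>k$. Every generator is either supported on $\{i\le k\}$ or affine there. Hence $E$ is the orthogonal sum of a subspace supported on $\{i\le k\}$ and one supported on $\{i>k\}$.

The vector $e_-(s)$ lies in the first subspace and $e_+(s)$ in the second. Thus (5) yields $f_\pm(s)-z=a_\pm q_\pm(s)\ge0$ and $c_E^2=\sum_\pm a_\pm^2q_\pm(s)$. Therefore
$$\sum_\pm(f_\pm(s)-z)^2q_\mp(s)=c_E^2\,q_-(s)q_+(s).\tag{6}$$
Define
$$Q(t):=\sum_\pm\big((t-p)f_\pm(t)-r^*\big)^2q_\mp(t)-c_E^2(t-p)^2q_-(t)q_+(t).$$
The indicator vector of $\{i\le k\}$ lies in $E$ and has norm at most one, and its left line is identically one. So $q_-\ge1$ on $\mathbb R$, and
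$$Q(p)=(r^*)^2\big(q_-(p)+q_+(p)\big)\ge(r^*)^2.$$
Put $D_\pm=(s-p)(f_\pm(s)-z)\ge0$. Then $(s-p)f_\pm(s)-r^*=D_\pm-\Delta(s)$, and (6) gives
$$Q(s)=\sum_\pm\big(\Delta(s)^2-2D_\pm\Delta(s)\big)q_\mp(s).\tag{7}$$

*Case 2: all other situations.* If both constraints are tight, then (4) shows that neither $g^k$ nor $g^{k+1}$ is in $E$, and that the two functionals coincide on $E$. So, whether one or both are tight, (5) reads $\hat y-u=ae(s)$ with $a\ge0$, for one tight constraint whose sign we omit. It follows that $f(s)-z=aq(s)\ge0$ and $(f(s)-z)^2=c_E^2q(s)$. Define
$$Q(t):=\big((t-p)f(t)-r^*\big)^2-c_E^2(t-p)^2q(t).$$
Then $Q(p)=(r^*)^2$. With $D=(s-p)(f(s)-z)\ge0$,
$$Q(s)=\Delta(s)^2-2D\Delta(s).\tag{8}$$

The polynomial $Q$ is determined by $k$, by $E$, and by one of three choices. On $[t_k,t_{k+1}]$ the norms of the functionals $\ell_\pm(\cdot,s)$ are bounded in terms of the design, and $\|\hat y\|\le\|\bar y\|$. So $q_\pm(s)$, $D_\pm$ and $D$ are bounded in terms of the design and $K$. Now (7) and (8) give (3). □

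We say that an instance has *order $m$ with constant $C$* if, for every $\rho>0$, the set
$$S_\rho:=\{s\in\mathfrak S:\Delta(s)\le\rho\}$$
is covered by at most $C$ intervals of length at most $C\rho^{1/m}$.

**Theorem 2.3**

*(1). Every $K$-bounded instance has order 6, with a constant depending only on $K$ and the design.*

*(2). Every instance has order 5.*

*(3). For fixed data, $\epsilon$ and $\mathfrak S$, the instance has order 2 for all but finitely many $p$.*

Proof: It suffices to treat $\rho$ below a threshold that depends on the permitted quantities, since for larger $\rho$ we can use the interval $\mathfrak S$ itself. Let $\rho<\min\{1,r^*\}$. Then $\phi>0$ on $S_\rho$. Each $s\in S_\rho$ other than the $t_i$ satisfies (3) for some $Q$, and so $|Q(s)|\le C\rho$.

(1). Put $\zeta=(CK^2\rho)^{1/6}$ and assume $\zeta\le1/2$. If $\xi_j$ are the complex roots of $Q$, then
$$\prod_j\frac{|s-\xi_j|}{|p-\xi_j|}=\frac{|Q(s)|}{Q(p)}\le\zeta^6 .$$
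There are at most six factors, so one of them is at most $\zeta$. For that root, $|s-\xi_j|\le\zeta(|s-p|+|s-\xi_j|)$, whence $|s-\xi_j|\le2K\zeta$. The whole family has at most $18n2^n$ roots.

(2). The instance, and with it the finite family, is now fixed. Suppose that $Q$ has no real root of multiplicity six. Then, for small $\rho$, the bound $|Q(s)|\le C\rho$ places $s$ within $O(\rho^{1/5})$ of a real root.

Otherwise $Q(t)=\alpha(t-\xi)^6$, and $\alpha>0$ because $Q(p)>0$. The right-hand inequality of (3) then gives $\alpha(s-\xi)^6\le C\rho^2$. So $|s-\xi|=O(\rho^{1/3})$.

(3). The function $\phi$ is Lipschitz, and it is semialgebraic by the Tarski–Seidenberg theorem. We use standard facts (van den Dries 1998). A univariate semialgebraic function is $C^2$ outside a finite set, has semialgebraic derivatives, and has one-sided limits. Its zero set is a finite union of points and intervals.

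Thus finitely many points, including $\underline s$ and $\overline s$, split $\mathfrak S$ into open intervals on which $\phi$ is $C^2$ and $\phi'$ is either identically zero or nowhere zero. At the splitting points $\phi$ has finite one-sided derivatives. At an optimal price, $\phi>0$.

At a splitting point with $\phi>0$, each one-sided derivative $\phi+(s-p)\phi'$ of $\pi$ vanishes for at most one $p$. Exclude these values of $p$.

At an optimal price inside one of the intervals, $\pi'=0$, and so $\phi'\ne0$. On that interval put $\chi(s)=s+\phi(s)/\phi'(s)$, so that $\pi'=\phi'\cdot(\chi-p)$. At the optimal price, $\chi=p$ and $\pi''=\phi'\chi'$. The function $\chi$ takes finitely many values on $\{\chi'=0\}$. Exclude these values too.

For every remaining $p$, the gap $\Delta$ grows at least quadratically near each optimal price. The optimal prices are therefore finite in number, and compactness gives order 2. □

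## 3 Upper Bounds for the Cutting Surface Algorithm

We now convert the size of the near-optimal sets into an iteration count.

**Lemma 3.1** *Every instance satisfies $T(\delta)\le1+2M(\overline s-\underline s)/\delta$. If the instance has order $m\ge2$ with constant $C$, then $T(\delta)\le C'\delta^{-(1-1/m)}$ for $\delta\le1$. Here $C'$ depends only on $C$ and on upper bounds for $M$ and $r^*$.*

Proof: Suppose that iteration $j$ adds a cut, and let $i<j$. The function $(s-p)d_i(s)-\pi(s)$ vanishes at $s_i$ and has Lipschitz constant $2M$. Since $\hat r_j\ge r^*$,
$$\max\{\delta,\Delta(s_j)\}\le\hat r_j-\pi(s_j)\le(s_j-p)d_i(s_j)-\pi(s_j)\le2M|s_i-s_j|.\tag{9}$$
This proves the first claim.

Now put $\rho_l=2^l\delta$. Divide the prices at which cuts are added into the layer $\Delta\le\rho_0$ and the layers $\rho_{l-1}<\Delta\le\rho_l$ for $l\ge1$. By (9), prices in layer $l$ are at least $\rho_l/(4M)$ apart. So that layer contains at most $C(1+4MC\rho_l^{1/m-1})$ of them. At most $2+\max\{0,\log_2(r^*/\delta)\}$ layers are nonempty. Summing over these layers proves the second claim. □

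**Theorem 3.2** *Let $0<\delta\le1$.*

*(1). On $K$-bounded instances, $T(\delta)=O(\delta^{-1})$, with a constant depending only on $K$.*

*(2). On $K$-bounded instances, $T(\delta)=O(\delta^{-5/6})$, with a constant depending only on $K$ and the design.*

*(3). On every fixed instance, $T(\delta)=O(\delta^{-4/5})$.*

*(4). For fixed data, $\epsilon$ and $\mathfrak S$, and each $p$ outside a finite set, $T(\delta)=O(\delta^{-1/2})$.*

Proof: Combine Theorem 2.3 and Lemma 3.1. A $K$-bounded instance has $M\le K+K^2$ and $r^*\le K^2$. □

## 4 Examples Attaining the Bounds

### 4.1 A Covering Argument

Where the robust profit is nearly flat, a cut with a corner is useful only on a short interval. The following lemma makes this precise. It does not depend on how the fitting error is measured.

**Lemma 4.1** *Let $I\subseteq\mathfrak S\cap[t_k,t_{k+1}]$ be an interval, let $H(s)=R/(s-p)$ for a constant $R$, and let $\eta,\kappa>0$. Assume that:*

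*(a) on $I$ we have $\phi\ge H-\eta$ and $(r^*+\delta)/(s-p)\le H+\eta$;*

*(b) whenever $u\in U$ satisfies $\psi(u,s)\le H(s)+\eta$ at some $s\in I$, we have $\sigma_-(u)+\kappa\le H'\le\sigma_+(u)-\kappa$ throughout $I$.*

*Then $N(\delta)\ge\kappa|I|/(4\eta)$.*

Proof: If $W$ satisfies (1), the sets $I_u=\{s\in I:\psi(u,s)\le H(s)+\eta\}$, $u\in W$, cover $I$. Let $s<s'$ lie in $I_u$, with midpoint $s''$. By (b), $\ell_-(u,\cdot)-H$ decreases and $\ell_+(u,\cdot)-H$ increases, each at rate at least $\kappa$. Compare the first with its value at $s$ and the second with its value at $s'$. This gives
$$-\eta\le\psi(u,s'')-H(s'')\le\eta-\kappa(s'-s)/2 .$$
So each $I_u$ has diameter at most $4\eta/\kappa$. □

Let $s_0\in\mathfrak S\cap(t_k,t_{k+1})$ with $\phi(s_0)>0$, and let $u^0$ be its unique worst-case vector. We call $s_0$ *transversal* if
$$\sigma_-(u^0)<-\frac{\phi(s_0)}{s_0-p}<\sigma_+(u^0).$$

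**Lemma 4.2** *Let $s_0$ be transversal in a reference instance, with robust profit $\pi_0$ at $s_0$. For each small $\delta$, take an instance with the same design, $p$ and $\mathfrak S$, and an interval $I_\delta\subseteq\mathfrak S$. Suppose that, as $\delta\to0$:*

- *$(\bar y,c)$ tends to its reference value, and $r^*\to\pi_0$;*
- *the endpoints of $I_\delta$ tend to $s_0$, and $\sup_{I_\delta}\Delta=O(\delta)$.*

*Then these instances have $N(\delta)=\Omega(|I_\delta|/\delta)$.*

Proof: Take $R=r^*$ and $\eta=C\delta$ in Lemma 4.1. Condition (a) holds if $C$ is large. The vectors in (b) remain bounded as $\delta\to0$. Any limit point $u$ lies in the reference set $U$ and has $\psi(u,s_0)\le\pi_0/(s_0-p)$. So $u=u^0$ by Proposition 2.1. Also $H'\to-\pi_0/(s_0-p)^2$ uniformly on $I_\delta$. Transversality now gives (b), with a fixed $\kappa>0$, for all small $\delta$. □

### 4.2 Arbitrary Designs

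We return to the example of Section 1.2.

**Theorem 4.3** *Let $0<\delta\le1/10$ and $h=\delta/21$. Instance (2) is 30-bounded and has $N(\delta)\ge3/(32\delta)$.*

Proof: Write $\ell_-(u,t)=12+o_-+\sigma_-(t-2)$ and $\ell_+(u,t)=4+o_++\sigma_+(t-6)$. The error constraint becomes
$$\tfrac12(u_1-25)^2+o_-^2+o_+^2+2h(3\sigma_+-\sigma_-)+h^2(\sigma_-^2+\sigma_+^2)\le18h^2.\tag{10}$$
For $s\in[3,4]$, take $u_1=25$, $o_\pm=0$, $\sigma_-=-12/s$ and $\sigma_+=-4/s$. Both lines pass through $(s,24/s)$, and $u\in\mathcal C$. Inequality (10) holds because $160/s^2<18$. Hence $r^*\le24$.

Conversely, let $u\in U$ satisfy $\psi(u,s)\le24/s+\zeta$ for a real $\zeta$. Put $a_-=1/(s-2)$ and $a_+=3/(6-s)$. Then
$$\sigma_-\le-12/s+a_-(\zeta-o_-),\qquad3\sigma_+\ge-12/s-a_+(\zeta-o_+).\tag{11}$$
On $[3,4]$ we have $a_-\le1$, $a_+\le3/2$, $3/2\le a_-+a_+\le2$ and $a_-^2+a_+^2\le3$. Substituting (11) into (10) and completing squares gives
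$$\sum_\pm(o_\pm+ha_\pm)^2\le21h^2+2h\zeta(a_-+a_+).\tag{12}$$
Thus $\zeta\ge-7h$, so $\phi(s)\ge24/s-7h$.

For $\zeta=7h$, inequality (12) gives $|o_\pm|\le9h$. Then (11) gives $\sigma_-\le-3+16h$ and $\sigma_+\ge-4/3-8h$. On $[3,4]$ the derivative of $24/s$ lies in $[-8/3,-3/2]$, and $h\le1/210$. So Lemma 4.1 applies with $I=[3,4]$, $R=24$, $\eta=7h=\delta/3$ and $\kappa=1/8$.

Finally, $r^*\ge23$, $B=25+\sqrt{20+36h^2}<29.5$ and $L=B/(1-h)<30$. □

HLM mention absolute error as an alternative to least squares. With that choice the cancellation can be exact, and a single instance suffices.

**Proposition 4.4** *Take $p=0$, $\mathfrak S=[3,4]$ and the observations $(2,12),(3,9),(4,7),(8,3)$. Replace the least-squares constraint by $\sum_i|u_i-y_i|\le1$. Then $N(\delta)=\Omega(1/\delta)$.*

Proof: For $s\in[3,4]$, the vector $(12,\,12-12/s,\,3+12/s,\,3)$ is feasible, and both of its lines pass through $(s,24/s)$. Every feasible $u$ satisfies $u_2+u_3-15\ge|u_1-12|+|u_4-3|$. Therefore
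$$\begin{aligned}\frac{\ell_-(u,s)-24/s}{s-2}+\frac{4(\ell_+(u,s)-24/s)}{8-s}&=u_2+u_3-15-\frac{s-3}{s-2}(u_1-12)-\frac{4-s}{8-s}(u_4-3)\\&\ge\tfrac12\big(|u_1-12|+|u_4-3|\big).\end{aligned}$$
So $\phi(s)=24/s$. Moreover, $\psi(u,s)\le24/s+\eta$ forces $u_1=12+O(\eta)$ and $u_4=3+O(\eta)$. It follows that $\sigma_-\le-3+O(\eta)$ and $\sigma_+\ge-1-O(\eta)$. For small $\delta$, apply Lemma 4.1 with $I=[3,4]$, $R=24$, $\eta=\delta/3$ and $\kappa=1/8$. □

### 4.3 Data with High-Order Contact

It is easier to work in coordinates in which the iso-profit hyperbola is a parabola. An *auxiliary problem* consists of:

- rational nodes $\tau_1<\dots<\tau_k<0<\tau_{k+1}<\dots<\tau_n$, where $2\le k\le n-2$;
- positive rational weights $\omega_i$, which define $\langle v,v'\rangle_\omega=\sum_i\omega_iv_iv_i'$;
- a vector $b$ and a radius $c_0$.

Let $V$ be the set of convex sequences $v$ on these nodes with $\|v-b\|_\omega\le c_0$. No sign or monotonicity is imposed. Define $\ell_\pm$ and $\psi$ as before, and put $\Phi(\tau)=\min_{v\in V}\psi(v,\tau)$ for $\tau\in(\tau_k,\tau_{k+1})$.

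**Lemma 4.5** *Suppose $V\ne\emptyset$. Let $\lambda>0$ be rational and sufficiently small, and put $s(\tau)=1/(1-\lambda\tau)$. There are data at the prices $t_i=s(\tau_i)$ and a tolerance $\epsilon$ such that, for $p=0$,*
$$\pi(s(\tau))=1+\lambda^2s(\tau)^2\big(\Phi(\tau)-\tau^2\big).\tag{13}$$
*If $\Phi(0)=0$ is attained by a vector whose two lines pass through the origin with slopes $\sigma_-<0<\sigma_+$, then the price 1 is transversal. One $\lambda$ and one design serve for all $(b,c_0)$ in a bounded set, and the observations and $\epsilon$ depend continuously on $(b,c_0)$.*

Proof: On the strip $|\lambda\tau|<1$, map $(\tau,Z)$ to $(s,z)$, where
$$s=s(\tau),\qquad z=s\cdot(1-2\lambda\tau+\lambda^2Z).$$
Then $sz=1+\lambda^2s^2(Z-\tau^2)$. The line $Z=Z_0+\sigma\tau$ is mapped to the line
$$z=2-s+\lambda^2Z_0s+\lambda\sigma(s-1).\tag{14}$$
The map preserves the order of abscissas and the order on each vertical line. So it preserves convexity of sequences in both directions, and it carries the lines $\ell_\pm$ to their counterparts. By (14), the images of the members of a bounded set have values $1+O(\lambda)$ and slopes $-1+O(\lambda)$. Hence $V$ is mapped into $\mathcal C$ when $\lambda$ is small.

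Choose integers $m_i$ proportional to $\omega_i/t_i^2$, and let every observation at $t_i$ be the image of $b_i$. If $u$ is the image of $v$, then $u_i-\bar y_i=\lambda^2t_i(v_i-b_i)$. With $\epsilon=\lambda^2c_0(\sum_i\omega_i/t_i^2)^{-1/2}$, the set $U$ is exactly the image of $V$. This proves (13).

By (14), lines through the origin acquire slopes $-1+\lambda\sigma_\pm$, which gives transversality. The last assertion follows from the construction. □

We use two sets of nodes. On each side of the origin the weights are $\omega_i=\alpha\theta^2\hat\omega_i$, with the following parameters.

| Set | Side | Nodes $\tau_i$ | $\hat\omega_i$ | $\alpha$ | $\nu$ | $\theta$ | $q(\tau,\tau)$ |
|---|---|---|---|---|---|---|---|
| I | $-$ | $-\frac12,-\frac1{36}$ | $\frac2{17},\frac{216}{187}$ | 7 | $-3$ | 120 | $1+6\tau+42\tau^2$ |
| I | $+$ | $\frac1{20},\frac1{10},\frac45$ | $\frac89,\frac{10}{21},\frac4{63}$ | 1 | 39 | 294 | $1-6\tau+30\tau^2$ |
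| II | $-$ | $-3,-\frac13,-\frac1{27}$ | $\frac3{256},\frac{42}{256},\frac{243}{256}$ | 1 | $-7$ | 36 | $1+2\tau+9\tau^2$ |
| II | $+$ | $\frac1{27},\frac13,3$ | $\frac{243}{256},\frac{42}{256},\frac3{256}$ | 1 | 7 | 36 | $1-2\tau+9\tau^2$ |

Here $q(\tau,\tau')=(1,\tau)\Gamma^{-1}(1,\tau')^T$, where $\Gamma=\sum_i\hat\omega_i(1,\tau_i)^T(1,\tau_i)$ is summed over the side. The last column follows from the moments $\sum_i\hat\omega_i(1,\tau_i,\tau_i^2)$, which in the four rows are
$$\tfrac1{33}(42,-3,1),\qquad\tfrac1{21}(30,3,1),\qquad\tfrac18(9,-1,1),\qquad\tfrac18(9,1,1).$$
By the definition of $q$, every affine function $f$ satisfies, on each side,
$$\sum_i\hat\omega_i\,q(\tau_i,\tau)f(\tau_i)=f(\tau).\tag{15}$$

On each side define
$$b_i^0=\frac{1+\nu\tau_i}{\theta},\qquad a(\tau)=\frac{1+\nu\tau-\theta\tau^2}{q(\tau,\tau)},\qquad v_i(\tau)=b^0_i-\frac{a(\tau)q(\tau_i,\tau)}{\theta}.$$
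On each side, $v(\tau)$ lies on a line through $(\tau,\tau^2)$. At $\tau=0$ the left and right slopes are $-1/20$ and $1/7$ for Set I, and $-2/9$ and $2/9$ for Set II. Choose $0<\tau_*<1/36$ so that $v(\tau)$ is convex and $a_\pm(\tau)\ge1/2$ for $|\tau|\le\tau_*$. By (15),
$$G(\tau):=\|b^0-v(\tau)\|_\omega^2=\sum_\pm\frac{\alpha_\pm(1+\nu_\pm\tau-\theta_\pm\tau^2)^2}{q_\pm(\tau,\tau)}.$$

The parameters are chosen to make $G$ flat at the origin. Write $q_\pm$ for $q_\pm(\tau,\tau)$. Expanding gives
$$7(1-3\tau-120\tau^2)^2q_++(1+39\tau-294\tau^2)^2q_--8q_-q_+=-898128\,\tau^5+6654312\,\tau^6\tag{16}$$
for Set I, and
$$(1-7\tau-36\tau^2)^2q_++(1+7\tau-36\tau^2)^2q_--2q_-q_+=23328\,\tau^6\tag{17}$$
for Set II. In each case the left side equals $(G(\tau)-G(0))q_-q_+$.

On a side with three nodes, call the node farthest from the origin *outer*. The outer nodes are $\tau_5$ in Set I and $\tau_1,\tau_6$ in Set II. They do not enter $\ell_\pm$. In Set I, $a_+'(0)=45$ and $q_+(\tau_5,\tau)=-7/5+21\tau$. In Set II, $a_+'(0)=9$ and $q_+(\tau_6,\tau)=-2+26\tau$. Hence
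$$v_5'(0)=1/7\ \text{ in Set I},\qquad v_6'(0)=-2/9\ \text{ in Set II}.\tag{18}$$

We always choose $b$ so that $b-b^0$ is $\omega$-orthogonal to the affine sequences on each side. On a side with two nodes this means $b=b^0$. On a side with three nodes the orthogonal vectors form a line, on which the outer coordinate is not identically zero. So we may prescribe $b_i$ freely at the outer nodes, and this determines $b$. Put
$$X(\tau):=\|b-v(\tau)\|_\omega^2-c_0^2=G(\tau)+\|b-b^0\|_\omega^2-c_0^2 .$$

**Lemma 4.6** *Let $|\tau|\le\tau_*$.*

*(1). If $v_i(\tau)\ge b_i$ at every outer node, then $\Phi(\tau)\ge\tau^2+\min\{X(\tau),0\}$.*

*(2). If $X(\tau)\le\sum_{i\text{ outer}}\omega_i(b_i-v_i(\tau))_+^2$, then $\Phi(\tau)\le\tau^2$. If the first inequality is strict, so is the second.*

Proof: (1). Let $v\in V$. On each side, $v$ equals the affine sequence $\ell_\pm(v,\cdot)$ plus an amount $\xi_i$ at the outer node, if there is one. Convexity gives $\xi_i\ge0$. By (15) and the choice of $b$,
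$$\langle b-v(\tau),v-v(\tau)\rangle_\omega=\sum_\pm\alpha_\pm\theta_\pm a_\pm(\tau)\big(\ell_\pm(v,\tau)-\tau^2\big)+\sum_{i\text{ outer}}\omega_i(b_i-v_i(\tau))\xi_i .$$
The last sum is nonpositive. Twice the left side equals
$$\|b-v(\tau)\|_\omega^2+\|v-v(\tau)\|_\omega^2-\|b-v\|_\omega^2\ge X(\tau).$$
Thus $A\cdot(\psi(v,\tau)-\tau^2)\ge X(\tau)$, where $A=2\sum_\pm\alpha_\pm\theta_\pm a_\pm(\tau)\ge1$. This proves (1).

(2). Replace each outer coordinate of $v(\tau)$ by $\max\{v_i(\tau),b_i\}$. This preserves convexity and both lines. It lowers the squared distance to $b$ by the stated sum. So the new vector is in $V$ and has $\psi=\tau^2$ at $\tau$. If the inequality is strict, we can also subtract a small constant from every coordinate and remain in $V$. □

### 4.4 A Fixed Instance and a Fixed Design

Contact of order five alone would give an inflection point of the profit. The outer observation in Set I turns that point into a maximum.

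**Theorem 4.7** *There is an instance with five observed prices and $p=0$ for which $N(\delta)=\Omega(\delta^{-4/5})$. Its optimal price is unique, transversal, and interior to $\mathfrak S$.*

Proof: Use Set I with $b_5=v_5(0)$ and $c_0=\|b-v(0)\|_\omega$. By (16) and (18),
$$X(\tau)=-898128\,\tau^5+O(\tau^6),\qquad v_5(\tau)-b_5=\tau/7+O(\tau^2).$$
After decreasing $\tau_*$, Lemma 4.6 gives the following.

- At $\tau=0$ both parts apply. So $\Phi(0)=0$, and $v(0)$ attains this value.
- For $0<\tau\le\tau_*$, we have $X(\tau)<0$ and $v_5(\tau)>b_5$. So $X(\tau)\le\Phi(\tau)-\tau^2<0$.
- For $-\tau_*\le\tau<0$, the quantity $\omega_5(b_5-v_5(\tau))_+^2$ is of exact order $\tau^2$, and exceeds $X(\tau)$. So $\Phi(\tau)<\tau^2$.

Apply Lemma 4.5 and take $\mathfrak S=[s(-\tau_*),s(\tau_*)]$. By (13), $r^*=1$, and the price 1 is the only optimum. It is transversal. On $I_\delta=[1,s(\delta^{1/5})]$ we have $\Delta=O(\delta)$. Lemma 4.2, applied with the same instance for every $\delta$, gives $N(\delta)=\Omega(\delta^{1/5}/\delta)$. □

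Contact of order six cannot occur at a maximum, but by (17) it can occur at a local minimum. The two outer observations of Set II keep that minimum within $O(\delta)$ of the optimal profit.

**Theorem 4.8** *There are a design with six prices, an interval $\mathfrak S$, and constants $K,\gamma>0$ with the following property. For every small $\delta$, some choice of observations and tolerance gives a $K$-bounded instance with $p=0$ and $N(\delta)\ge\gamma\delta^{-5/6}$.*

Proof: Use Set II, in which $G$ is even and $v_1(\tau)=v_6(-\tau)$. By (17) and (18), we may decrease $\tau_*$ so that, for $|\tau|\le\tau_*$, the function $G$ increases with $|\tau|$ and
$$v_6'(\tau)\le-1/9,\qquad G(\tau)-G(0)\le\omega_6(\tau/18)^2 .$$
For $0\le h\le\tau_*/2$, prescribe $b_1=b_6=v_6(h)$ and $c_0=\|b-v(2h)\|_\omega$. Then $X(\tau)=G(\tau)-G(2h)$.

If $|\tau|\le2h$, then $X(\tau)\le0$. If $2h\le\tau\le\tau_*$, then $b_6-v_6(\tau)\ge(\tau-h)/9\ge\tau/18$, and so $X(\tau)\le\omega_6(b_6-v_6(\tau))^2$. Negative $\tau$ is symmetric. Lemma 4.6(2) therefore gives $\Phi(\tau)\le\tau^2$ on all of $[-\tau_*,\tau_*]$.

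If $|\tau|\le h$, then $v_1(\tau)\ge b_1$ and $v_6(\tau)\ge b_6$. Lemma 4.6(1) gives
$$\Phi(\tau)-\tau^2\ge G(0)-G(2h)=-O(h^6).$$

Apply Lemma 4.5 with one $\lambda$ for all $h$, and take $\mathfrak S=[s(-\tau_*),s(\tau_*)]$. In the instance with $h=0$, the vector $v(0)$ attains $\Phi(0)=0$. So the price 1 is transversal and has profit 1. This is our reference instance.

For $h=\delta^{1/6}$ we have $r^*\le1$, and $\pi\ge1-O(\delta)$ on $I_\delta=[s(-h),s(h)]$. The data converge to the reference data and $r^*\to1$, so one $K$ bounds these instances for all small $\delta$. Lemma 4.2 gives $N(\delta)=\Omega(\delta^{1/6}/\delta)$. □

### 4.5 Generic Purchase Prices

By Theorem 3.2(4), exponents above $1/2$ require exceptional purchase prices. The exponent $1/2$ itself does not.

**Theorem 4.9** *If an instance has a transversal optimal price in the interior of $\mathfrak S$, then $N(\delta)=\Omega(\delta^{-1/2})$. For the data, tolerance and interval of Theorem 4.7, this holds for all sufficiently small $p\ge0$.*

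Proof: Let $s_0$ be that price, with worst-case vector $u^0$, and put $z=\phi(s_0)>0$. By the minimax theorem there is a convex combination $\ell$ of $\ell_-$ and $\ell_+$ such that
$$\min_{u\in U}\ell(u,s_0)=\ell(u^0,s_0)=z.$$
Let $\sigma(u)$ be the slope of $\ell(u,\cdot)$.

For $u\in U$, the midpoint $\tilde u=(u+u^0)/2$ satisfies $\|\tilde u-\bar y\|^2\le c^2-\|u-u^0\|^2/4$. Since $U$ is bounded, there is $\gamma>0$, independent of $u$, such that $\gamma\|u-u^0\|^2<1$ and $(1-\gamma\|u-u^0\|^2)\tilde u\in U$. Evaluating $\ell(\cdot,s_0)$ at this vector gives
$$\ell(u,s_0)\ge z+2\gamma z\|u-u^0\|^2 .$$
So for $s$ near $s_0$, with constants independent of $u$,
$$\begin{aligned}\psi(u,s)&\ge z+\sigma(u^0)(s-s_0)+2\gamma z\|u-u^0\|^2-C\|u-u^0\||s-s_0|\\&\ge z+\sigma(u^0)(s-s_0)-C'(s-s_0)^2 .\end{aligned}$$
Thus $\pi$ has a polynomial minorant near $s_0$ that equals $r^*$ at $s_0$. The minorant has an interior maximum there, so its derivative vanishes. Hence $\Delta(s)=O((s-s_0)^2)$. Lemma 4.2 with $I_\delta=[s_0,s_0+\delta^{1/2}]$ proves the first claim.

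In the instance of Theorem 4.7, the optimal price for $p=0$ is unique. So all optimal prices tend to 1 as $p\to0$. Their worst-case vectors tend to the one at the price 1, by compactness and Proposition 2.1. They are therefore interior and transversal for small $p$. □

## 5 Conclusions

For convex demand, least-squares fitting and positive optimal profit, the worst-case number of functional cuts on a fixed instance has exact order $\delta^{-4/5}$. The exponent comes from two facts. The worst-case demand curve lies on finitely many algebraic curves, each of which restricts to a polynomial of degree at most six along an iso-profit hyperbola. The sign of that polynomial at the purchase price then rules out sixth-order contact at a maximum.

Letting the observations vary within bounds raises the exponent to $5/6$, and letting the observed prices vary raises it to $1$. Excluding finitely many purchase prices lowers it to $1/2$. The algorithm of HLM attains the best possible worst-case exponent in all four settings.

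The lower bounds concern certificates of the form (1). They do not limit methods that prove optimality in another way, or that return a good price without a proof. The constants in our bounds below $\delta^{-1}$ can be exponential in $n$, and we have not determined their true dependence on the design.

## References

F. Bachoc, T. Cesari, and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977, 2021.

J. W. Blankenship and J. E. Falk. Infinitely constrained optimization problems. *Journal of Optimization Theory and Applications*, 19:261–281, 1976.

C. Bouttier, T. Cesari, and S. Gerchinovitz. Regret analysis of the Piyavskii–Shubert algorithm for global Lipschitz optimization. arXiv:2002.02390, 2020.

H. S. M. Coxeter. *Projective Geometry*, second edition. University of Toronto Press, 1974.

P. Hansen, B. Jaumard, and S.-H. Lu. On the number of iterations of Piyavskii's global optimization algorithm. *Mathematics of Operations Research*, 16(2):334–350, 1991.

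J. Hu, J. Li, and S. Mehrotra. A data driven functionally robust approach for coordinating pricing and order quantity decisions with unknown demand function. Preprint, Optimization Online.

J. Hu, J. Li, and S. Mehrotra. A data-driven functionally robust approach for simultaneous pricing and order quantity decisions with unknown demand function. *Operations Research*, 67(6):1564–1585, 2019.

S. Mehrotra and D. Papp. A cutting surface algorithm for semi-infinite convex programming with an application to moment robust optimization. *SIAM Journal on Optimization*, 24(4):1670–1697, 2014.

A. Mutapcic and S. Boyd. Cutting-set methods for robust convex optimization with pessimizing oracles. *Optimization Methods and Software*, 24(3):381–406, 2009.

E. M. Turan, J. Jäschke, and R. Kannan. Bounding-focused discretization methods for the global optimization of nonconvex semi-infinite programs. arXiv:2303.00219, 2023.

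L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
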